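\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Irr}{\mathrm{Irr}}
\newcommand{\Ess}{\mathrm{Ess}}
\newcommand{\ein}{\mathit{in}}
\newcommand{\eout}{\mathit{out}}
\newcommand{\esh}{\mathit{sh}}

\begin{document}

\title{Public Inspection and Minimal Models:\\ How Many Agents Make Every State Necessary?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Over $n$ constants, the canonical model of multi-agent Public Inspection Logic has $2^n$ states. We ask how many agents it takes before some complete theory has no smaller model. This number $g(n)$ is also the least number of classes in a partition of the power set where no set is a union of others in its class. We prove $0.575n<g(n)\le 11\lceil n/12\rceil$ for large $n$. The best coefficients previously known to us were $1/2$ and $1$. For making almost all states at every Hamming distance from the actual state necessary, we determine the sharp threshold $\gamma^*n$, where $0.501\le\gamma^*\le0.56$. The lower bounds come from a new family of asymptotically tight LYM-type inequalities.
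\end{abstract}

\section{Introduction}

Someone who does not know the value of a quantity may come to know it when other values are revealed. Public Inspection Logic (PIL), introduced by van Eijck, Gattinger and Wang \cite{EGW}, is a logic for this kind of reasoning. Its multi-agent completeness proof uses a very simple canonical model. There are two values, and every assignment of them to the constants is a state.

The number of values cannot be lowered. What about the number of states? Over $n$ constants the construction uses $2^n$ states, however many agents there are. One agent never needs more than a vanishing fraction of them as $n$ grows. Several agents may need different states, and together they may need all.

\begin{example}\label{ex:sensors}
Three sensors $c,d,e$ all read $0$. Table~\ref{tab:sensors} lists the other readings that Ann and Bob consider possible. Ann does not know $c$, but she would after an inspection of $d$, and also after one of $e$. Any model of these facts has a world that differs from the actual one on all three sensors. Each of the other six readings is forced in a similar way. So two agents suffice to make all eight states necessary.
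\end{example}

\begin{table}
\centering
\begin{tabular}{l@{\qquad}l}
Agent & Other possible readings of $cde$\\ \hline
Ann & $111,\ 010,\ 001$\\
Bob & $100,\ 110,\ 101,\ 011$
\end{tabular}
\caption{Two agents who need the whole canonical model}
\label{tab:sensors}
\end{table}

Let $g(n)$ be the least number of agents for which some complete theory over $n$ constants has no model with fewer than $2^n$ worlds, over any domain of values. With fewer agents the canonical model can always be improved, and from $g(n)$ on it is optimal in the worst case. We show in Theorem~\ref{thm:all} that
\[ 0.575\,n<g(n)\le 11\lceil n/12\rceil \qquad\text{for all sufficiently large } n. \]

For a slightly weaker demand we have matching bounds. The \emph{weight} of a state is the number of constants on which it differs from the actual state. Put $p_0=1$ and define $p_1>p_2>\dots$ by
\[ \int_{p_{r+1}}^{p_r}\frac{dp}{p(1-p)^r}=\gamma . \]
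Let $\gamma^*$ be the infimum of those $\gamma>0$ for which $p_r\to0$. If $\gamma>\gamma^*$, then $\gamma n$ agents can make a $1-o(1)$ fraction of the states of every weight necessary. If $\gamma<\gamma^*$, they cannot (Theorem~\ref{thm:almost}). Since $\gamma^*\le0.56$, passing from almost all states to all states costs a linear number of extra agents. We do not determine the asymptotic value of $g(n)/n$.

\section{Existing Work}

The logic of \cite{EGW} belongs to a family of logics of values and dependence, with more expressive members in \cite{Baltag,BvB,BS}. The questions asked there concern axioms and decidability. Ours is closer to the study of Armstrong relations in database theory. Lemma~\ref{lem:single} is a pointed version of their description by agreement sets, due to Beeri, Dowd, Fagin and Statman \cite{BDFS}.

That description leads to \emph{union-free} families, in which no member is the union of any number of other members. By a theorem of Kleitman \cite{Kleitman}, such a family has at most $(1+o(1))\binom n{\lfloor n/2\rfloor}$ members. See \cite{Loo,Rodaro} for more on large union-free families. Counting members only gives $g(n)=\Omega(\sqrt n)$.

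Partitions of the power set into classes without distinct sets $A,B,A\cup B$ were studied by Abbott and Hanson \cite{AH} and by Erd\H os and Shelah \cite{ES}. For that problem $n/2+O(1)$ classes suffice. Aigner, Duffus and Kleitman \cite{ADK} also studied the version with arbitrary unions, which by Lemma~\ref{lem:multi} is our $g(n)$. Their bounds have leading terms $n/2$ and $n$, and we know of no later improvement of either coefficient.\footnote{We report the content of \cite{ADK} from memory. No proof below depends on it.} Our lower bound shows in particular that the two partition problems have different asymptotic answers. Table~\ref{tab:compare} gives an overview.

\begin{table}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
States to be made necessary & Lower bound & Upper bound & \\ \hline
all & $n/2$ & $n$ & \cite{ADK}\\
all & $0.575n$ & $11n/12$ & Theorem~\ref{thm:all}\\
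almost all of every weight & $\gamma^*n$ & $\gamma^*n$ & Theorem~\ref{thm:almost}
\end{tabular}
\caption{Numbers of agents, up to $o(n)$}
\label{tab:compare}
\end{table}

We borrow several ideas. The descending chain in the proof of Theorem~\ref{thm:all} is the known argument for the bound $n/2$. The case $r=0$ of Theorem~\ref{thm:lym} is a chain count in the style of \cite{Kleitman}, and uses a fact about lower neighbours that also appears in \cite{Karpas}. For $r\ge1$ we compare the boundary of a union-closed family with its density, which was suggested by Reimer's theorem \cite{Reimer}. Stacking antichains in disjoint subcubes is a known way to build union-free families, compare \cite{Loo}.

\section{Single-Agent Models}

Throughout, $\C$ is a set of $n\ge1$ constants. We first recall the logic from \cite{EGW}.

\begin{definition}[Syntax and Semantics]
Formulas are given by
\[ \varphi::=\top\mid\lnot\varphi\mid\varphi\land\varphi\mid\Kv(c)\mid[c]\varphi\qquad(c\in\C). \]
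A model $\M$ has a non-empty set of worlds, each of which assigns a value to every constant. At a world $s$, the formula $\Kv(c)$ holds iff all worlds agree with $s$ on $c$. The formula $[c]\varphi$ holds iff $\varphi$ holds at $s$ after deleting the worlds that disagree with $s$ on $c$. A \emph{theory} is the set of all formulas true in some pointed model.
\end{definition}

For $C=\{c_1,\dots,c_k\}$, write $\Kv(C,d)$ for $[c_1]\dots[c_k]\Kv(d)$. Inspections commute with the Boolean connectives, so a theory is determined by which formulas $\Kv(C,d)$ it contains.

\begin{definition}[Essential States]
In a pointed model $\M,s$, the \emph{difference set} of a world is the set of constants on which it disagrees with $s$. A non-empty $X\subseteq\C$ is \emph{essential} for a theory $\Gamma$ if it is a difference set in every pointed model of $\Gamma$. We write $\Ess(\Gamma)$ for the family of essential sets.
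\end{definition}

For a family $\E$ of subsets of $\C$, let $\langle\E\rangle$ consist of all unions of its members, including $\varnothing$. For a union-closed family $\U$ containing $\varnothing$, let $\Irr(\U)$ consist of the non-empty members that are not unions of smaller members. Then
\begin{equation}\label{eq:gen}
\langle\E\rangle=\U\iff\Irr(\U)\subseteq\E\subseteq\U .
\end{equation}
A family $\F$ is \emph{union-free} if every $X\in\F$ has a \emph{pivot}: an element of $X$ that lies in no member of $\F$ properly contained in $X$. Every $\Irr(\U)$ is union-free, and every union-free $\F$ equals $\Irr(\langle\F\rangle)$.

\begin{lemma}\label{lem:single}
For a theory $\Gamma$, let
\[ \U_\Gamma:=\{X\subseteq\C\mid\lnot\Kv(\C\setminus X,d)\in\Gamma\text{ for all }d\in X\}. \]
A pointed model whose difference sets form the family $\E$ satisfies $\Gamma$ iff $\langle\E\rangle=\U_\Gamma$.
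\end{lemma}

\begin{proof}
Let $\Gamma'$ be the theory of the model. The formula $\Kv(C,d)$ fails iff some member of $\E$ contains $d$ and avoids $C$. Hence $\U_{\Gamma'}=\langle\E\rangle$. The condition is unchanged when $\E$ is replaced by $\langle\E\rangle$, so $\U_{\Gamma'}$ determines $\Gamma'$.
\qed\end{proof}

So the states that one agent needs form a union-free family. We now bound how much of the different weights such a family can occupy. Write
\[ \mu_k(\E):=\frac{|\{X\in\E : |X|=k\}|}{\binom nk}
\qquad\text{and}\qquad w_r(p):=p(1-p)^r . \]

\begin{theorem}[Weight Inequalities]\label{thm:lym}
Fix an integer $r\ge0$ and reals $0<a<b\le1$, with $b<1$ if $r\ge1$. For a union-free family $\F$ put
\[ u_r(p):=\frac1p-\frac{\mu_{\lfloor pn\rfloor}(\langle\F\rangle)}{w_r(p)} . \]
Then, as $n\to\infty$ and uniformly in $\F$,
\[ \sum_{an<k\le bn}\frac{\mu_k(\F)}{w_r(k/n)}\ \le\ u_r(a)-u_r(b)+O(1/n). \]
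\end{theorem}

The idea is to follow a random chain of sets. At a member of $\F$ it almost always enters $\langle\F\rangle$, and before entering again it has to leave. Many exits force one of two things: either many sets lie outside $\langle\F\rangle$, or the chain often returns without meeting $\F$. The next lemma measures this trade-off.

A \emph{complex} $\Delta$ is a non-empty finite family of finite sets, called faces, that is closed under subsets. Its \emph{vertices} are the $x$ with $\{x\}\in\Delta$, and $v(\Delta)$ is their number. A \emph{missing face} is a minimal set of vertices that is not a face. It has at least two elements.

\begin{lemma}\label{lem:complex}
For every integer $r\ge0$ and compact $P\subseteq(0,1)$ there is an integer $K\ge2$ with the following property. For $p\in P$, $\rho:=p/(1-p)$ and any complex $\Delta$, put
\[ Z(\Delta):=\sum_{\sigma\in\Delta,\ |\sigma|\le K}\rho^{|\sigma|},\qquad
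\eta(\Delta):=\sum_{\tau\text{ missing},\ |\tau|\le K}|\tau|\,\rho^{|\tau|-1}. \]
Then
\[ v(\Delta)-\eta(\Delta)\ \le\ r+\frac{(1-p)^rZ(\Delta)-1}{\rho}. \]
\end{lemma}

\begin{proof}
Let $\ell(t):=(1+\rho)^r(1+\rho(t-r))$, an increasing affine function. Since $1+\rho=1/(1-p)$, the claim is $Z\ge\ell(v-\eta)$. Choose $K\ge2$ such that $\rho^2\binom v2\ge\ell(v)$ for all $v>K$ and $p\in P$.

Suppose $v>K$. Every pair of vertices is a face or a missing face. So $Z+\rho\eta\ge\rho^2\binom v2\ge\ell(v)$, and $Z\ge\ell(v)-\rho\eta\ge\ell(v-\eta)$.

Suppose $v\le K$, so that neither sum omits anything. Select each vertex independently with probability $p$. The selected set is a face with probability $Z/(1+\rho)^v$, and it is a face iff it contains no missing face. Harris' inequality \cite{Harris} states that, under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities. Thus
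\[ Z\ge(1+\rho)^v\prod_{\tau\text{ missing}}(1-p^{|\tau|}). \]
Let $\xi$ be a sum of independent $0/1$ variables, one with mean $p^{|\tau|-1}$ for each missing face $\tau$. The product above equals $\mathbb E(1-p)^\xi$, and $\mathbb E\xi\le\eta$. By Bernoulli's inequality, $(1+\rho)^t\ge\ell(t)$ for every integer $t$. Therefore
\[ Z\ge\mathbb E(1+\rho)^{v-\xi}\ge\mathbb E\,\ell(v-\xi)=\ell(v-\mathbb E\xi)\ge\ell(v-\eta), \]
as required.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:lym}]
Put $\U:=\langle\F\rangle$, $f_k:=\mu_k(\U)$ and $j_k:=\mu_k(\F)$. Let $k_0:=\lfloor an\rfloor$ and $k_1:=\lfloor bn\rfloor$. A sum $\sum_k$ without further limits ranges over $k_0\le k<k_1$.

Take a uniformly random maximal chain $X_0\subset\dots\subset X_n$ of subsets of $\C$. Its \emph{step $k$} is $(X_k,X_{k+1})$, and each possible value of this step has probability
\[ \pi_k=\frac1{(n-k)\binom nk}=\frac1{(k+1)\binom n{k+1}} . \]
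The step is an \emph{entry} if $X_k\notin\U$ and $X_{k+1}\in\U$. It is an \emph{exit} if $X_k\in\U$ and $X_{k+1}\notin\U$. With $\ein_k$ and $\eout_k$ for the probabilities of these events, we have $f_{k+1}-f_k=\ein_k-\eout_k$.

A set is the union of any two of its lower neighbours. So a set outside $\U$ has at most one lower neighbour in $\U$, and so does a member of $\F$. This gives
\begin{equation}\label{eq:basic}
\eout_k\le\frac{1-f_{k+1}}{k+1},\qquad \ein_k\ge\frac{k}{k+1}\,j_{k+1},
\end{equation}
and hence
\[ \frac{j_{k+1}}{k+1}\le\frac{1-f_k}{k}-\frac{1-f_{k+1}}{k+1}. \]
Multiplying by $n$ and summing proves the case $r=0$.

Now let $r\ge1$ and take $K$ from Lemma~\ref{lem:complex} for $P=[a/2,b]$. By \eqref{eq:basic}, $\eout_k=O(1/n)$ in our range. It follows that $\sum_k\ein_k$ and $\sum_kj_{k+1}$ are $O(1)$.

\smallskip\noindent\emph{Short entries.}
Let $X^\circ$ be the largest member of $\U$ contained in $X$. For $U\in\U$ define the complex
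\[ \Delta_U:=\{\sigma\subseteq\C\setminus U\mid(U\cup\sigma)^\circ=U\}. \]
Its vertices correspond to the exits from $U$. Let $\tau$ be a missing face and $Y:=U\cup\tau$. Then $Y^\circ\setminus U$ is a subset of $\tau$ that is not a face, so it equals $\tau$. Thus $Y\in\U$, and no member of $\U$ lies strictly between $U$ and $Y$. In particular $(Y\setminus\{y\},Y)$ is an entry for each $y\in\tau$. If $|\tau|\le K$, we call it a \emph{short entry} with \emph{base} $U$. A short entry determines its base $U=(Y\setminus\{y\})^\circ$, and hence $\tau$.

Suppose also that $Y\in\F$. The union of all members of $\U$ properly contained in $Y$ then lies in $\U$, contains $U$ and differs from $Y$. So it equals $U$. Hence $Y$ determines $U$ and $\tau$, and at most $K$ short entries end in $Y$. Writing $\esh_k$ for the probability that step $k$ is a short entry, we obtain
\begin{equation}\label{eq:short}
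\Bigl(1-\frac{K+1}{k+1}\Bigr)j_{k+1}\ \le\ \ein_k-\esh_k\ =\ f_{k+1}-f_k+\eout_k-\esh_k .
\end{equation}

\smallskip\noindent\emph{One weight.}
Fix $k$, and let $p=k/n$ and $\rho=k/(n-k)$. Let $y_k$ be the expected number of short entries on the chain whose base has size $k$. Let $z_k$ be the expected number of sets $X$ on the chain with $|X^\circ|=k$ and $|X|\le k+K$. For $k\le h\le k+K$, both $\pi_{h+1}/\pi_h$ and $\binom nh/\binom n{h+1}$ are at least $\rho$. With $U$ ranging over the members of $\U$ of size $k$, we therefore have
\[ \eout_k=\pi_k\sum_Uv(\Delta_U),\quad
y_k\ge\pi_k\sum_U\eta(\Delta_U),\quad
z_k\ge\binom nk^{-1}\sum_UZ(\Delta_U). \]
Lemma~\ref{lem:complex} now gives
\[ \eout_k-y_k\ \le\ \Bigl(\frac r{n-k}-\frac1k\Bigr)f_k+\frac{(1-p)^r}{k}\,z_k . \]
Put $W_k:=1/w_r(k/n)$. In our range $W_k=O(1)$ and
$W_k-W_{k-1}=W_k\bigl(\frac r{n-k}-\frac1k\bigr)+O(n^{-2})$. Hence
\begin{equation}\label{eq:level}
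W_k(\eout_k-y_k)\ \le\ (W_k-W_{k-1})f_k+\frac n{k^2}\,z_k+O(n^{-2}).
\end{equation}

\smallskip\noindent\emph{Summation.}
We sum \eqref{eq:level} over $k_0\le k<k_1-K$. A short entry with a base of such a size $k$ occurs at a step $h$ with $k<h<k+K$. There $h<k_1$ and $W_h=W_k+O(1/n)$. As $\sum_k\ein_k=O(1)$, this yields
\[ \sum_{k_0\le k<k_1-K}W_ky_k\le\sum_kW_k\,\esh_k+O(1/n). \]
Each set on the chain is counted in at most one $z_k$, so
\[ \sum_{k_0\le k<k_1-K}\frac n{k^2}\,z_k\le\sum_{h=k_0}^{k_1}\frac n{(h-K)^2}=\frac1a-\frac1b+O(1/n). \]
Restoring the last $K$ terms $W_k\eout_k$ and $(W_k-W_{k-1})f_k$ costs $O(1/n)$. Thus
\[ \sum_kW_k(\eout_k-\esh_k)\le\sum_k(W_k-W_{k-1})f_k+\frac1a-\frac1b+O(1/n). \]
Together with \eqref{eq:short} and $\sum_kj_{k+1}=O(1)$, we get
\[ \sum_kW_{k+1}j_{k+1}\le\sum_k(W_kf_{k+1}-W_{k-1}f_k)+\frac1a-\frac1b+O(1/n). \]
The right side telescopes to $u_r(a)-u_r(b)+O(1/n)$.
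\qed\end{proof}

\begin{example}[The Inequalities Are Tight]\label{ex:tight}
Fix distinct constants $c_0,\dots,c_r$ and $a<p<b$. Let $\F$ consist of the singletons of all other constants, and of the sets of size $\lfloor pn\rfloor$ that contain $c_r$ and avoid $c_0,\dots,c_{r-1}$. This family is union-free. At weights $\lfloor an\rfloor$ and $\lfloor bn\rfloor$ the densities of $\langle\F\rangle$ tend to $(1-a)^{r+1}$ and $(1-b)^r$. So $u_r(a)\to1$ and $u_r(b)\to0$, and both sides in Theorem~\ref{thm:lym} tend to $1$.
\end{example}

\section{Multi-Agent Models}

With $m$ agents, a model also has an equivalence relation $\sim_i$ for each agent $i$. The formula $\Kv_i(c)$ holds at $s$ iff all $t\sim_is$ agree with $s$ on $c$. Inspection, theories and essential sets are defined as before. We obtain $\U^i_\Gamma$ by using $\Kv_i$ in the definition of $\U_\Gamma$.

\begin{definition}[Canonical Model \cite{EGW}]
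The states of $\M_\Gamma$ are all subsets of $\C$. At $X$, the constants in $X$ have value $1$ and the others have value $0$. The actual state is $\varnothing$, and $X\sim_iY$ iff both or neither of $X,Y$ belong to $\U^i_\Gamma$.
\end{definition}

In \cite{EGW} each state is named by the complementary set. With our names, a state is its own difference set.

\begin{lemma}\label{lem:multi}
The smallest model of a theory $\Gamma$ has $1+|\Ess(\Gamma)|$ worlds. The families $\Ess(\Gamma)$ of $m$-agent theories are exactly the unions of $m$ union-free families.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:single} and \eqref{eq:gen} to each agent. We find that $\M,s$ satisfies $\Gamma$ iff, for every $i$, the difference sets of the worlds $t\sim_is$ form a family between $\Irr(\U^i_\Gamma)$ and $\U^i_\Gamma$. So all members of $\bigcup_i\Irr(\U^i_\Gamma)$ are essential. The restriction of $\M_\Gamma$ to these sets and $\varnothing$ meets the same criterion. Hence there are no other essential sets, and this restriction is a smallest model.

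Given union-free families $\F_1,\dots,\F_m$, build a model like $\M_\Gamma$ from the families $\langle\F_i\rangle$. Its theory has $\Irr(\U^i_\Gamma)=\F_i$.
\qed\end{proof}

Thus $g(n)$ is the least number of union-free families that cover all non-empty subsets of $\C$. We first chain the inequalities of Theorem~\ref{thm:lym} into an obstruction to covering.

\begin{definition}[Descent]
For $0\le\beta<\gamma$, the \emph{descent} of $(\gamma,\beta)$ is the sequence $1=p_0>p_1>\dots>0$ given by
\[ \int_{p_1}^1\frac{dp}{w_0(p)}=\gamma-\beta,\qquad
\int_{p_{r+1}}^{p_r}\frac{dp}{w_r(p)}=\gamma\quad(r\ge1). \]
It exists because the integrals diverge at $0$. Let $\gamma^*$ be the infimum of all $\gamma>0$ for which the descent of $(\gamma,0)$ tends to $0$.
\end{definition}

\begin{lemma}\label{lem:obstruction}
Fix $0\le\beta<\gamma$. Suppose that for infinitely many $n$ we have at most $\gamma n$ union-free families $\F_i$ such that
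\begin{itemize}
\item at least $\beta n-o(n)$ of them have $\C\notin\langle\F_i\rangle$, and
\item $\sum_{k=1}^n\bigl(1-\mu_k(\bigcup_i\F_i)\bigr)=o(n)$.
\end{itemize}
Then the descent of $(\gamma,\beta)$ satisfies
\begin{equation}\label{eq:obstruction}
\int_a^{p_r}\frac{dp}{w_r(p)}\le\frac\gamma a\qquad\text{for all }r\ge1\text{ and }0<a<p_r ,
\end{equation}
and it tends to $0$.
\end{lemma}

\begin{proof}
Add empty families until there are $\lfloor\gamma n\rfloor$. Let $\bar u_r$ be the sum of their functions $u_r$, divided by $n$. Summing Theorem~\ref{thm:lym} over the families and using the second assumption gives
\begin{equation}\label{eq:average}
\int_a^b\frac{dp}{w_r(p)}\le\bar u_r(a)-\bar u_r(b)+o(1)
\end{equation}
for fixed $r,a,b$ as in that theorem. By definition $u_r(p)\le1/p$ and $u_{r+1}(p)=(u_r(p)-1)/(1-p)$ for $p<1$. So
\begin{equation}\label{eq:shift}
\bar u_r(p)\le\frac\gamma p,\qquad\bar u_{r+1}(p)=\frac{\bar u_r(p)-\gamma}{1-p}+o(1).
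\end{equation}

The value $u_0(1)$ is $1$ if $\C\notin\langle\F_i\rangle$ and $0$ otherwise. Hence $\bar u_0(1)\ge\beta-o(1)$, and \eqref{eq:average} gives $\bar u_0(p_1)\ge\gamma-o(1)$. Whenever $\bar u_{r-1}(p_r)\ge\gamma-o(1)$, we get $\bar u_r(p_r)\ge-o(1)$ from \eqref{eq:shift}, and then $\bar u_r(p_{r+1})\ge\gamma-o(1)$ from \eqref{eq:average}. By induction, $\bar u_r(p_r)\ge-o(1)$ for each fixed $r\ge1$. Taking $b=p_r$ in \eqref{eq:average} and using $\bar u_r(a)\le\gamma/a$ proves \eqref{eq:obstruction}.

If the descent had a limit $2a>0$, the left side of \eqref{eq:obstruction} would tend to infinity with $r$.
\qed\end{proof}

For $\beta=0$ this obstruction gives the exact threshold.

\begin{theorem}[Almost All States of Every Weight]\label{thm:almost}
\begin{enumerate}
\item[(a)] If $\gamma>\gamma^*$, then for large $n$ there are theories $\Gamma_n$ with $n$ constants and at most $\gamma n$ agents such that $\min_{1\le k\le n}\mu_k(\Ess(\Gamma_n))\to1$.
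\item[(b)] If $0<\gamma<\gamma^*$, then there is $\delta>0$ such that, for large $n$, every theory $\Gamma$ with $n$ constants and at most $\gamma n$ agents has $\frac1n\sum_{k=1}^n\mu_k(\Ess(\Gamma))\le1-\delta$.
\item[(c)] $0.501\le\gamma^*\le0.56$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\gamma'<\gamma$ such that the descent $(p_r)$ of $(\gamma',0)$ tends to $0$. Choose $0<\varepsilon<1$ with $(1+3\varepsilon)\gamma'+\varepsilon<\gamma$, and $R$ with $p_R<\varepsilon$. For each positive $k\le\varepsilon n$, one agent receives all sets of size $k$. We cover the other weights with agents $1,\dots,\lfloor(\gamma-\varepsilon)n\rfloor$.

Identify $\C$ with the integers modulo $n$. For an agent $i$ and $0\le r<R$ let
\[ Q_{i,r}:=\{X\subseteq\C\mid i,\dots,i+r-1\notin X\text{ and }i+r\in X\}. \]
Agent $i$ will receive $\F_i:=\bigcup_{r<R}\A_{i,r}$, where $\A_{i,r}\subseteq Q_{i,r}$ is a possibly empty antichain. This family is union-free. Indeed, a subset of $X\in\A_{i,r}$ that contains $i+r$ lies in $Q_{i,r}$ and in no other $Q_{i,r'}$. So $i+r$ is a pivot of $X$.

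Fix $r<R$ and put $L:=\lfloor\sqrt n\rfloor$. Cover the weights in $(p_{r+1}n,p_rn]$ by consecutive windows $(k,k+L]$ with $\lfloor p_{r+1}n\rfloor\le k<p_rn$. To a window with $p=k/n$ assign a block $H$ of $\lceil(1+3\varepsilon)L/w_r(p)\rceil$ consecutive agents. The block sizes add up to
\[ (1+3\varepsilon)\,n\int_{p_{r+1}}^{p_r}\frac{dp}{w_r(p)}+o(n)=(1+3\varepsilon)\gamma'n+o(n). \]
So the blocks for this $r$ can be chosen disjoint.

Fix a window and its block $H$. Let $N(X)$ be the number of $i\in H$ with $X\in Q_{i,r}$, and let $N_i(X)$ be the number of these agents that are at most $i$. Put $J:=\{i+r\mid i\in H\}$ and, for $i\in H$,
\begin{gather*}
\psi(X):=|X|+|X\cap J|-\lfloor k+p|H|-\varepsilon L\rfloor,\\
\A_{i,r}:=\{X\in Q_{i,r}\mid N_i(X)=\psi(X)\}.
\end{gather*}
Adding an element of $J$ to $X$ raises $\psi$ by $2$ and $N_i$ by at most $1$. Adding any other element raises $\psi$ by $1$ and does not raise $N_i$. So $\psi-N_i$ is strictly increasing, and $\A_{i,r}$ is an antichain. Moreover, every $X$ with $1\le\psi(X)\le N(X)$ belongs to some $\A_{i,r}$.

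Let $X$ be a uniformly random set of a given size in the window. Each event $X\in Q_{i,r}$ has probability $w_r(p)+o(1)$. For two agents of $H$ that differ by more than $r$, the joint probability is $w_r(p)^2+o(1)$. As $|H|=\Theta(L)$, the variance of $N(X)$ is $o(L^2)$, and the same holds for $|X\cap J|$. By Chebyshev's inequality, with probability $1-o(1)$ we have
\[ N(X)=(1+3\varepsilon)L+o(L),\qquad\psi(X)=|X|-k+\varepsilon L+o(L). \]
Then $1\le\psi(X)\le N(X)$. These estimates are uniform over all windows and sizes, so Lemma~\ref{lem:multi} gives (a).

\smallskip
(b) Otherwise Lemmas~\ref{lem:multi} and~\ref{lem:obstruction} would show that the descent of $(\gamma,0)$ tends to $0$, contrary to $\gamma<\gamma^*$.

\smallskip
(c) The function $1/w_r$ has the antiderivative $\ln p$ for $r=0$, and
\[ \ln\frac p{1-p}+\sum_{h=1}^{r-1}\frac1{h(1-p)^h}\qquad\text{for }r\ge1 . \]
Table~\ref{tab:numbers} lists three sequences $1=b_0>b_1>\dots$ together with bounds on $I_r:=\int_{b_{r+1}}^{b_r}dp/w_r(p)$ obtained from these formulas. The last sequence is for Theorem~\ref{thm:all}.

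\begin{table}
\[ \arraycolsep=4pt
\begin{array}{ll|ccccccc}
(\gamma,\beta)& r&0&1&2&3&4&5&6\\ \hline
(0.501,0)&b_{r+1}&.605&.481&.412&.367&.335&.311&1/6\\
 &I_r>&.502&.502&.505&.508&.514&.522&3.22\\ \hline
(0.56,0)&b_{r+1}&.572&.434&.354&.299&.257&.225&\\
 &I_r<&.559&.556&.555&.553&.558&.529&\\ \hline
(1.15,1)&b_{r+1}&.86&.66&.553&.487&.44&1/4&\\
 &I_r>&.150&1.151&1.154&1.155&1.229&4.87&
\end{array} \]
\caption{Bounds on three descents}
\label{tab:numbers}
\end{table}

For $(0.501,0)$ the table gives $p_r\ge b_r$ for $r\le6$, by induction on $r$. Hence $\int_{1/6}^{p_6}dp/w_6(p)>3.22>6\cdot0.501$, which violates \eqref{eq:obstruction}. By (a) and Lemma~\ref{lem:obstruction}, we cannot have $0.501>\gamma^*$.

For $(0.56,0)$ the table gives $p_6\le0.225$. Put $S_r:=\int_0^{p_r}(1-p)^{-r}dp$. Then $S_6\le(0.775^{-5}-1)/5<0.52<\gamma$. Since $\int_{p_{r+1}}^{p_r}(1-p)^{-r}dp\ge\gamma p_{r+1}$, we have
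\[ S_{r+1}\le\frac{S_r-\gamma p_{r+1}}{1-p_{r+1}} . \]
So $S_r\le\gamma$ for all $r\ge6$. This forces $p_r\to0$, and thus $\gamma^*\le0.56$.
\qed\end{proof}

A cover of \emph{all} sets must also work inside any subset of $\C$ that we choose. Choosing it well gives a larger lower bound.

\begin{theorem}[All States]\label{thm:all}
We have $g(n)\le11\lceil n/12\rceil$ for all $n\ge1$, and $g(n)>0.575n$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose that for infinitely many $n$, at most $0.575n$ union-free families $\F_i$ cover the non-empty subsets of $\C$. Let $t:=\lfloor n/2\rfloor$ and $T_0:=\C$. For $h=0,\dots,t-1$, choose a family $\F_{i_h}$ containing $T_h$, and a pivot $x_h$ of $T_h$ in that family. Obtain $T_{h+1}$ by deleting from $T_h$ an element other than $x_0,\dots,x_h$. This is possible because $n-h>h+1$.

No proper subset of $T_h$ containing $x_h$ belongs to $\F_{i_h}$. So the indices $i_h$ are distinct. For the same reason, no member of $\F_{i_h}$ inside $T_t$ contains $x_h$, although $x_h\in T_t$.

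Now keep only the members contained in $T_t$, a set of $n':=\lceil n/2\rceil$ constants. We get at most $1.15n'$ union-free families that cover its non-empty subsets. For at least $t\ge n'-1$ of them, $T_t$ is not a union of members. So Lemma~\ref{lem:obstruction} applies with $(\gamma,\beta)=(1.15,1)$. But Table~\ref{tab:numbers} gives $p_5\ge0.44$, and hence
\[ \int_{1/4}^{p_5}\frac{dp}{w_5(p)}>4.87>4\cdot1.15 . \]
This contradicts \eqref{eq:obstruction}.

\smallskip\noindent
\emph{Upper bound.} Covers restrict to subsets of $\C$, so we may assume $n=12t$. Split $\C$ into pairs $P_1,\dots,P_{6t}$. We define $\F_1,\dots,\F_{6t}$ by distributing the large and the small sets among them.
\begin{itemize}
\item Call $X$ \emph{large} if $h:=n-|X|<4t$. It meets at least $6t-h/2\ge h+1$ pairs. Put $X$ into $\F_i$, where $P_i$ is the $(h+1)$-th pair that it meets.
\item Call $X$ \emph{small} if $1\le|X|\le3t$. It misses at least $6t-|X|\ge|X|$ pairs. Put $X$ into $\F_i$, where $P_i$ is the $|X|$-th pair that it misses.
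\end{itemize}
Let $Y\subsetneq X$. If both are large, then every pair met by $Y$ is met by $X$, and $Y$ has the greater $h$. So $Y$ receives a strictly greater index. If both are small, then every pair missed by $X$ is missed by $Y$, so $X$ receives a strictly greater index.

Thus two comparable members of $\F_i$ must be a small set inside a large one. The large members of $\F_i$ meet $P_i$ and the small ones miss it, so $\F_i$ is union-free. Each of the remaining weights $3t+1,\dots,8t$ gets a family of its own. This makes $6t+5t=11t$ families.
\qed\end{proof}

Below the coefficient $0.575$, exponentially many canonical states can be removed.

\begin{corollary}
Let $m$ be sufficiently large and $n\ge n_0:=\lceil m/0.575\rceil$. Every satisfiable set of formulas with $n$ constants and $m$ agents has a two-valued model with at most $2^n-2^{n-n_0}$ worlds.
\end{corollary}

\begin{proof}
Extend the set to a theory $\Gamma$ and write $\Ess(\Gamma)=\F_1\cup\dots\cup\F_m$ as in Lemma~\ref{lem:multi}. Fix $T\subseteq\C$ of size $n_0$. For each $B\subseteq\C\setminus T$, the families
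$\{X\subseteq T\mid X\ne\varnothing,\ X\cup B\in\F_i\}$
are union-free. Since $m<g(n_0)$, they miss some non-empty $X\subseteq T$, and then $X\cup B$ is not essential. There are $2^{n-n_0}$ choices of $B$. Now restrict $\M_\Gamma$ to $\Ess(\Gamma)\cup\{\varnothing\}$.
\qed\end{proof}

\section{Future Work}

The main open question is whether $g(n)/n$ converges, and to what. By Theorem~\ref{thm:almost}(a), an argument that tolerates a vanishing fraction of exceptions at each weight cannot get past $\gamma^*$. Our proof gets further by choosing one atypical subset of the constants and then averaging inside it. Alternating such choices with averaging may give more.

Our upper bound gives each agent at most two antichains, while the construction for almost all states gives many. It would be interesting to make the latter work without exceptional sets, even at the cost of some additional agents.

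Finally, let $m=\lfloor\gamma n\rfloor$ with $0<\gamma<0.575$. We have shown that exponentially many canonical states can always be removed. We leave the best exponent open.

\end{document}
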